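# Multi-Pass Memory and Interactive Communication Lower Bounds for Adaptive Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a differentially private estimator of a $d$-variate Gaussian mean cannot both adapt to an unknown covariance and be as cheap as the sample mean, even if it may reread its data. Let $\kappa$ be a sufficiently large bound on the condition number, and call $\log\kappa$ bits a word. The sample mean needs $O(d)$ words of memory. A private estimator with nontrivial Mahalanobis error that makes $p$ passes over $n\ge d$ records needs $\Omega(d^4/(pn)^2)$ words, provided $pn^2\lesssim d^3$. With $\widetilde O(d)$ records and polylogarithmically many passes, storing the whole sample is thus optimal up to logarithms. The bound follows from a communication lower bound for interactive protocols in which only the final output has to be private. Both bounds are unconditional.

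## 1 Introduction

One reason the sample mean is used everywhere is that it costs almost nothing to compute. It keeps a single vector in memory, and machines that share a dataset compute it by sending one vector each. Can a private mean be equally light?

Let the records be independent draws from $\mathsf N(\mu,\Sigma)$ on $\mathbb R^d$, and measure error by $\|v\|_\Sigma=(v^T\Sigma^{-1}v)^{1/2}$. The sample mean has constant error from $O(d)$ records, whatever $\Sigma$ is. Brown et al. [1] obtained the same sample size under differential privacy. Duchi, Haque and Kuditipudi [2], and independently Brown, Hopkins and Smith [3], obtained $\widetilde O(d)$ in polynomial time.

The efficient estimators keep a $d\times d$ matrix and use it to test each record for being an outlier. Elsewhere in numerical linear algebra, a few extra passes over the data often remove the need for such a matrix. We prove that they do not remove it here. Consider

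$$\mathcal G_\kappa=\{\mathsf N(\mu,\Sigma):\ |\mu|\le1,\ \kappa^{-1/2}I\preceq\Sigma\preceq\kappa^{1/2}I\}.$$

Suppose a $(1,\frac1{4n})$-differentially private algorithm makes $p$ passes over $n\ge d$ records with $s$ bits of memory. Suppose that on every member of $\mathcal G_\kappa$ its error is at most $\kappa^{1/200}$ with probability at least $1/2$. We show that

$$s\ \gtrsim\ \frac{d^4\log\kappa}{(pn)^2}\qquad\text{whenever}\qquad p\Big(\frac nd\Big)^2\lesssim\min\Big\{d,\frac{\log\kappa}{\log d}\Big\}.\tag{1}$$

For $n=O(d)$ and any constant number of passes, this is tight up to a constant factor, and it applies with $\kappa$ polynomial in $d$. At the other extreme, an algorithm that uses $\widetilde O(d)$ words for every $\kappa$ must have $pn=\widetilde\Omega(d^{3/2})$. The works [1–3] removed a cost of $d^{3/2}$ from the sample size. With linear memory, that cost returns as the number of records read.

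The main theorem is about communication. It shows that sites holding up to $d/200$ records each must exchange $\Omega(d^2)$ words, for any fixed number of sites and rounds.

The proof has two parts. First, we show that a protocol with little communication cannot see a small change to the labels of a Gaussian regression problem. Second, we show that an estimator with this blindness responds additively to such changes. Privacy makes its response to one changed record small. Its response to a shift of all the records is then small too, so it cannot follow the mean.

### 1.1 Related work

The estimation problem is that of [1–3]. Estimators that add spherical noise, such as [4], avoid the covariance matrix, but their Mahalanobis error grows polynomially with the condition number. We know of no earlier multi-pass or interactive lower bound for this problem.

Dinur, Stemmer, Woodruff and Zhou [5] separate private from non-private space complexity for a specially constructed problem, under cryptographic assumptions. Epasto, Lyu and Manurangsi [6] give unconditional separations for user-level privacy under continual release. Those gaps are exponential, while ours is polynomial. Ours holds for independent Gaussian records, record-level privacy and a single output, and it allows rereading.

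Memory–sample tradeoffs for parity learning go back to Steinhardt, Valiant and Wager [7] and Raz [8]. Raz also used a hidden linear function to encrypt against bounded memory, and our construction is a real-valued version of that idea. Extensions to two passes and to constantly many passes required separate arguments [9, 10]. Over the reals, Dagan, Kur and Shamir [11] prove quadratic space bounds for linear prediction. Sharan, Sidford and Valiant [12] prove a one-pass tradeoff for Gaussian regression, and a recent preprint [13] obtains the sharp logarithmic dependence on the accuracy. Both concern estimation from fresh samples. We need indistinguishability with reused samples, and we do not use their theorems.

Several of our tools are adapted from elsewhere. The partitions in Lemmas 3 and 5 are continuous versions of the density-restoring partitions of Göös, Pitassi and Watson [14]. Lemma 2 uses the energy method for random projections [15], with moments of order $d$ as in [12]. Lemma 4 is the standard polynomial argument of [16]. Proposition 1 is in the spirit of linearity tests for no-signaling strategies [17, 18].

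### 1.2 Organization

Section 2 defines the model and states three tools. Section 3 constructs the hard instances. Section 4 proves the main theorem from a hiding property, and Section 5 derives (1). Section 6 proves the hiding property using two search lower bounds, which we prove in Section 7.

## 2 Preliminary definitions, protocols, and tools

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard Gaussian measure on $\mathbb R^N$ is $\gamma$, its density is $\varphi$, and $\varphi_\theta$ is the density of $\mathsf N(0,\theta^2I_m)$. The letters $c,C$ denote positive numerical constants that may change from line to line. Throughout, $N$ exceeds a sufficiently large numerical constant.

The singular values of a standard Gaussian $X\in\mathbb R^{m\times N}$, $m\le N$, lie within $\sqrt m+u$ of $\sqrt N$ except with probability $2e^{-u^2/2}$ [19, Corollary 5.35]. Thus $\mathbb P(\|X\|>N)\le e^{-N}$. If $m\le N/100$, then also $\mathbb P(\sigma_{\min}(X)<1)\le e^{-N/3}$.

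### 2.2 Protocols and privacy

A *$p$-round protocol* has $T$ sites that hold disjoint blocks of records. In each round the sites post one message each, in order. We call one posting a *turn*. A message is a measurable function of the site's records, all earlier messages, and a shared random seed. Each turn has a fixed finite alphabet. A site *posts $S$ bits* if the product of its alphabet sizes is at most $2^S$.

The output $\widehat\mu$ is a measurable function of the transcript and the seed. Records are exact real vectors, and local computation is unrestricted. The protocol is $(\varepsilon,\delta)$-differentially private if

$$\mathbb P(\widehat\mu(x)\in A)\le e^\varepsilon\,\mathbb P(\widehat\mu(x')\in A)+\delta$$

for all measurable $A$ and all datasets $x,x'$ that differ in one record. The transcript need not be private, and the seed is not released.

A *node* is a partial transcript. In a deterministic protocol, the inputs that lead to a node form a product $E_1\times\dots\times E_T$.

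**The regression experiment.** Fix $\theta>0$ and an *offset* $e=(e_1,\dots,e_T)\in\mathbb R^{Tm}$. Draw a *key* $z\sim\gamma$, and give site $t$ the pair $(X_t,y_t)$, where

$$y_t=X_tz+\theta g_t+e_t.$$

Here $X_t\in\mathbb R^{m\times N}$ and $g_t\in\mathbb R^m$ are independent standard Gaussians. We write $\mathbb P_e$ for this law and $\mathbf X\in\mathbb R^{Tm\times N}$ for the stack of the $X_t$.

In the analysis we sometimes insert turns for a *referee* who sees $z$. A node $v$ then also specifies a set $E_0$ of keys. Without a referee, $E_0=\mathbb R^N$. Let $F_t(z)=\mathbb P_e((X_t,y_t)\in E_t\mid z)$. On the event that $v$ is reached, $z$ has unnormalized density $\varphi1_{E_0}\prod_tF_t$. For a fixed site $t$, define the *leave-one-out density*

$$w_v=\varphi1_{E_0}\prod_{t'\ne t}F_{t'}.$$

**Lemma 1.** *If site $t$ posts $S$ bits, then $\sum_v\|w_v\|_1\le2^S$, where the sum is over the nodes at any given depth.*

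*Proof.* Let site $t$ ignore its input and recite a fixed sequence of messages. A node consistent with that sequence is then reached with probability $\|w_v\|_1$. These probabilities sum to at most one, and there are at most $2^S$ sequences. ∎

### 2.3 Tools

The next three lemmas are proved in Appendix A. For a measure $\nu$ with a density on $\mathbb R^N$, let $\nu_X$ be the density of its image under $z\mapsto Xz$.

**Lemma 2 (Projections).** *Let $m\le N/20$, $q=\lfloor N/20\rfloor$ and $K\ge N^3$. Let $\nu$ have a density supported on a cube of side $\eta$, with total mass at most $K^{-N}$. Suppose that, for all $i\ge0$, every dyadic subcube of side $2^{-i}\eta$ has mass at most $2^{-iN/2}$. Then for standard Gaussian $X\in\mathbb R^{m\times N}$,*

$$\mathbb E\int\nu_X(y)^{q+1}\,dy\le\big(\eta^{-m}K^{-N/2}\big)^q.$$

For the second tool, fix $0<\zeta\le r\le1/N$. Fix also a probability measure $\lambda$ on one site's inputs under which $X$ is standard Gaussian. A *labelled set with $k$ rows* is a triple $(E,U,W)$ with these properties:

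- $E$ is a measurable set of inputs;
- $U\in\mathbb R^{m\times k}$ has orthonormal columns;
- $W\in\mathbb R^{k\times N}$, and on $E$ every entry of $U^TX-W$ has magnitude at most $\zeta/2$.

The label records $k$ linear combinations of the rows of $X$. Because the Gaussian density is at most one,

$$\lambda(E)\le\zeta^{Nk}.\tag{2}$$

The set is *spread* if, for all unit $\xi$ with $U^T\xi=0$ and all $\omega\in\mathbb R^N$,

$$\lambda\big(E\cap\{|X^T\xi-\omega|\le r\}\big)\le r^{N/2}\lambda(E).\tag{3}$$

**Lemma 3 (Splitting).** *Every labelled set $(E,U,W)$ has a finite partition into labelled sets whose labels extend $(U,W)$, such that:*

*(a) at most $(r^{N/4}\zeta^{-N})^j$ parts have exactly $j$ additional rows;*

*(b) the parts that are not spread have total measure at most $m\exp(-r^{-N/8})\lambda(E)$.*

**Lemma 4 (Polynomials).** *Let $H$ be a real polynomial of degree at most $D$, and let $L\ge2D^2$. If $|H(\ell)|\le2$ for $\ell=0,\dots,L$, then $|H(1)-H(0)|\le8D^2/L$.*

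## 3 The hard instances

Set

$$N=d-3,\qquad m=\lfloor d/200\rfloor,\qquad Q=\kappa^{1/50},\qquad\theta=Q^{-8}.$$

The instances have three hidden directions of very small variance. Draw independent standard Gaussians $Z\in\mathbb R^{N\times3}$, $x_i\in\mathbb R^N$ and $g_i\in\mathbb R^3$, and an independent uniformly random orthogonal $O\in\mathbb R^{3\times3}$. For a matrix $B\in\mathbb R^{n\times3}$ with rows $b_i^T$, let record $i$ be

$$\big(x_i,\ O(Z^Tx_i+\theta g_i+\theta b_i)\big)\in\mathbb R^N\times\mathbb R^3.$$

Run the estimator on these records, write its output as $\widehat\mu=(\widehat x,\widehat y)$, and define

$$Y(B)=\theta^{-1}\big(O^T\widehat y-Z^T\widehat x\big)\in\mathbb R^3.$$

Suppose that every $b_i$ equals the same vector $b$. Given $(Z,O)$, the records are then independent draws from $\mathsf N(\mu,\Sigma)$, where

$$\mu=(0,\theta Ob),\qquad\Sigma=\Gamma\Gamma^T,\qquad\Gamma=\begin{pmatrix}I&0\\OZ^T&\theta O\end{pmatrix}.$$

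Direct calculation gives $\Gamma^{-1}(\widehat\mu-\mu)=(\widehat x,\,Y(B)-b)$, and

$$|Y(B)-b|\le\|\widehat\mu-\mu\|_\Sigma,\qquad\|\Gamma\|\le1+\|Z\|,\qquad\|\Gamma^{-1}\|\le\frac{1+\|Z\|}\theta.\tag{4}$$

## 4 Main lower bound

The argument uses three properties of the map $B\mapsto Y(B)$. We write $B=[u_1,u_2,u_3]$ in terms of its columns.

**(C.i)** *Symmetry.* For every orthogonal $A\in\mathbb R^{3\times3}$, the vectors $Y(BA^T)$ and $AY(B)$ have the same law.

**(C.ii)** *Privacy.* The map $Y$ is $(\varepsilon,\delta)$-differentially private in the rows of $B$.

**(C.iii)** *Hiding.* If $|u_3|\le Q$, then the laws of $(Y_1,Y_2)$ under $[u_1,u_2,u_3]$ and $[u_1,u_2,0]$ are within $\beta$ in total variation.

Together these prevent $Y$ from following a common shift of the rows.

**Proposition 1.** *Let (C.i)–(C.iii) hold, and let $B=[0,Q\mathbf 1/\sqrt n,0]$. For all $\alpha,\tau>0$,*

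$$\mathbb P\big(|Y_1(B)|\le\alpha,\ |Y_2(B)|>\sqrt n\,\tau\big)\le n\big(e^\varepsilon\alpha/\tau+\delta+3\beta\big).$$

*Proof.* Let $\psi(u,\tau)$ be the probability, under $[0,u,0]$, that $|Y_1|\le\alpha$ and $|Y_2|>\tau$. By (C.i), $Y(0)$ is rotationally invariant, so $\psi(0,\tau)\le\frac2\pi\arctan(\alpha/\tau)\le\alpha/\tau$. By (C.ii), every $u$ with one nonzero entry satisfies

$$\psi(u,\tau)\le e^\varepsilon\alpha/\tau+\delta.\tag{5}$$

Now let $u\perp u'$ both have norm $Q$, and let $a,a'\ge0$ satisfy $a^2+a'^2=1$. Put $Y=Y([0,u,u'])$ and consider the three pairs

$$(Y_1,Y_2),\qquad(Y_1,Y_3),\qquad(Y_1,\,aY_2+a'Y_3).$$

By (C.i), they have the laws of the first two output coordinates under $[0,u,u']$, $[0,u',u]$ and $[0,\,au+a'u',\,-a'u+au']$, respectively. In each case the third column has norm $Q$, so (C.iii) lets us replace it by zero at cost $\beta$. If $|aY_2+a'Y_3|>a\tau+a'\tau'$, then $|Y_2|>\tau$ or $|Y_3|>\tau'$. Hence

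$$\psi(au+a'u',\,a\tau+a'\tau')\le\psi(u,\tau)+\psi(u',\tau')+3\beta.\tag{6}$$

Let $u^{(j)}$ have its first $j$ entries equal to $Q/\sqrt j$ and the rest zero. Apply (6) to $u^{(j)}$ and $Q$ times the $(j+1)$st basis vector. Use weights $\sqrt{j/(j+1)}$ and $1/\sqrt{j+1}$, and thresholds $\sqrt j\,\tau$ and $\tau$. With (5), this gives

$$\psi(u^{(j+1)},\sqrt{j+1}\,\tau)\le\psi(u^{(j)},\sqrt j\,\tau)+e^\varepsilon\alpha/\tau+\delta+3\beta.$$

Induction on $j$ completes the proof. ∎

**Theorem 1.** *There is a numerical constant $c>0$ with the following property. Let $\kappa\ge2$ and $e^\varepsilon\le\kappa^{1/200}$. Consider an $(\varepsilon,\delta)$-differentially private $p$-round protocol among $T$ sites, each of which holds at most $d/200$ of the $n$ records and posts $S$ bits. If*

$$pT^2\big(S+d^2\log d+d\log\kappa\big)\le c\,d^2\log\kappa,\tag{7}$$

*then for some $\mathsf N(\mu,\Sigma)\in\mathcal G_\kappa$,*

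$$\mathbb P\big(\|\widehat\mu-\mu\|_\Sigma\le\kappa^{1/200}\big)\le n\delta+\frac1d.$$

The term $n\delta$ is necessary, since releasing a rounded random record is $(0,1/n)$-private and has error $O(\sqrt d)$. Some limit on site size is also necessary, since a site with $Cd$ records can run the estimator of [1] alone.

*Proof.* By choosing $c$ small, we may assume that

$$N\ge C_0\,pT^2,\qquad\log Q\ge C_0\,pT^2\big(S/N^2+\log N\big),\tag{8}$$

where $C_0$ is a numerical constant as large as we wish. In particular $m\le N/100$, $n\le N^{3/2}$ and $Q\ge N^{C_0}$. We pad each site to exactly $m$ records with extra records that it ignores. The following proposition is proved in Section 6.

**Proposition 2 (Hiding).** *Assume (8), $m\le N/100$ and $\theta=Q^{-8}$. Consider a deterministic $p$-round protocol for the regression experiment in which each site posts $S$ bits. If $|e|\le\theta Q$, then the laws of the transcript under $\mathbb P_e$ and $\mathbb P_0$ are within $N^{-3}$ in total variation.*

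We verify the three conditions.

*Condition (C.i).* The substitution $(O,Z,g_i)\mapsto(OA,ZA,A^Tg_i)$ preserves the joint law of these variables. The records built from $BA^T$ and the old variables equal those built from $B$ and the new variables. The old value of $Y$ is $A$ times the new one.

*Condition (C.ii).* Given $O$, $Z$ and all $x_i,g_i$, one row of $B$ affects one record, and $Y$ is a function of $\widehat\mu$.

*Condition (C.iii).* Condition on the seed, on $O$, on the first two columns of $Z$, and on the first two coordinates of every $g_i$. Let $z$ be the third column of $Z$. Record $i$ is now a fixed function of $x_i$ and $\langle x_i,z\rangle+\theta g_{i3}+\theta b_{i3}$. The pair $(Y_1,Y_2)$ is a fixed function of the transcript. Proposition 2 with $e=\theta u_3$ gives (C.iii) with $\beta=N^{-3}$.

Apply Proposition 1 with $\alpha=Q^{1/4}=\kappa^{1/200}$ and $\tau=Q^{3/4}$. The common row of $B$ is $b=(0,Q/\sqrt n,0)$. By (4), the event $\|\widehat\mu-\mu\|_\Sigma\le\alpha$ implies $|Y_1|\le\alpha$ and $Y_2\ge Q/\sqrt n-\alpha>\sqrt n\,\tau$. Averaged over $(Z,O)$, its probability is therefore at most

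$$n\delta+nQ^{-1/4}+3nN^{-3}.$$

Markov's inequality gives $1+\|Z\|\le Q$ except with probability $1/Q$. In that case (4) gives $Q^{-18}I\preceq\Sigma\preceq Q^2I$. Also $|\mu|\le1$, so the distribution belongs to $\mathcal G_\kappa$. Since $nQ^{-1/4}+3nN^{-3}+1/Q<1/d$, some member of $\mathcal G_\kappa$ satisfies the claim. ∎

## 5 Consequences for streaming

A *$p$-pass algorithm with $s$ bits of memory* reads the records in order $p$ times and is in one of $2^s$ states between records. Its transitions and output may be arbitrary measurable functions, and they may use a free random seed.

**Corollary 1.** *There is a numerical constant $c>0$ with the following property. Let $n\ge d$, $\delta\le1/(4n)$, $e^\varepsilon\le\kappa^{1/200}$ and*

$$p(n/d)^2\le c\min\{d,\ \log\kappa/\log d\}.$$

*Suppose an $(\varepsilon,\delta)$-differentially private $p$-pass algorithm with $s$ bits of memory has $\|\widehat\mu-\mu\|_\Sigma\le\kappa^{1/200}$ with probability at least $1/2$ on every member of $\mathcal G_\kappa$. Then*

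$$s\ge c\,\frac{d^4\log\kappa}{(pn)^2}.$$

*Proof.* For small $c$ the hypotheses force $d\ge400$. Divide the stream among $T=\lceil n/m\rceil\le401n/d$ sites. In each round, each site posts the memory state at the end of its block, so $S=ps$. Because $n\delta+1/d<1/2$, inequality (7) must fail. For small $c$, the last two terms on its left side contribute at most half of its right side. Hence $p^2T^2s\gtrsim d^2\log\kappa$. ∎

**Example 1 (Storing the sample is optimal).** Let $\kappa\ge n\ge d$. Clip every coordinate to $[-\kappa,\kappa]$ and store the interval of length $\kappa^{-3}$ that contains it. This takes $O(nd\log\kappa)$ bits. At the end, draw each coordinate uniformly from its interval and run a private estimator on the result.

Privacy is preserved because records are processed separately. Each partial derivative of a density in $\mathcal G_\kappa$ has $L^1$ norm at most $\kappa^{1/4}$. The reconstructed sample is therefore within $O(nd\kappa^{-11/4})=o(1)$ of a Gaussian sample in total variation.

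For $\varepsilon=1$ and $\delta=n^{-2}$, the estimator of [1] has constant error from $n=Cd$ records. At that sample size, for every fixed $p$ and $\kappa\ge d^{C'p}$, the memory complexity is thus

$$\Theta(d^2\log\kappa)\ \text{bits with privacy},\qquad O(d\log\kappa)\ \text{bits without it.}$$

Theorem 1 gives the same two orders for communication among $O(1)$ sites in $O(1)$ rounds. Now let $p$ and $n/d$ be polylogarithmic, as the efficient estimators [2, 3] allow. Then the private cost is $\widetilde\Theta(d^2)$ words once $\kappa$ exceeds a quasi-polynomial in $d$.

**Example 2 (Linear memory).** Let $\log\kappa\ge d\log d$, and suppose the algorithm uses $w\ge d$ words. If the condition on $p(n/d)^2$ in Corollary 1 fails, then $(pn)^2\gtrsim d^3$. If it holds, then $(pn)^2\gtrsim d^4/w$. In both cases

$$pn\gtrsim d^2/\sqrt w.$$

With $\widetilde O(d)$ words and $\widetilde O(d)$ records, the algorithm needs $\widetilde\Omega(\sqrt d)$ passes.

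## 6 Proofs for hiding

There are two natural ways to detect an offset. The sites could learn the key and inspect the residuals. They could also find $\xi$ with $\mathbf X^T\xi\approx0$ and inspect $\langle\xi,y\rangle$. The following lemmas, proved in Section 7, rule out both.

In both lemmas $m\le N/100$, and $\theta$ and $e$ are arbitrary. The transcript $\pi$ comes from a deterministic protocol with $R$ turns, where $T\le R\le N$ and each site posts $S$ bits.

**Lemma 5 (The key is not localized).** *Suppose sets $A_\pi\subset\mathbb R^N$ satisfy $\gamma(A_\pi)\le\exp(-CRN(S/N^2+\log N))$. Then $\mathbb P_e(z\in A_\pi)\le e^{-N/2}$.*

**Lemma 6 (No dependency is found).** *For any unit vectors $\xi_\pi\in\mathbb R^{Tm}$,*

$$\mathbb P_e\Big(|\mathbf X^T\xi_\pi|\le\exp\big(-CR(TS/N^2+\log N)\big)\Big)\le e^{-N/2}.$$

To prove Proposition 2, we show that nothing else can reveal the offset. Let $L=N^7\le Q$. We will show that the probability of any set of transcripts under $\mathbb P_{\ell e}$ is close to a low-degree polynomial in $\ell\in\{0,\dots,L\}$. Every probability bound below holds for each such $\ell$. Note that $|\ell e|\le1$.

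### 6.1 An additional round

Call an input $(X,y)$ *tame* if the singular values of $X$ lie in $[1,N]$ and $y\in[-2N^2,2N^2]^m$. An input fails to be tame with probability at most $2e^{-N/3}$. Let $V=(4N^2)^m$ be the volume of this cube. Under the reference measure $\lambda$, let $X$ be standard Gaussian and let $y$ be independent and uniform on the cube. Set

$$r=Q^{-1},\qquad\zeta=Q^{-10},\qquad k_0=8+\Big\lceil\frac{4S}{N\log_2Q}\Big\rceil.$$

Append one round to the protocol. Site $t$ takes the tame part of its set $E_t$, gives it the empty label, and partitions it by Lemma 3. If its input lies in a spread part with at most $k_0$ rows, it announces that part. Otherwise it *aborts*.

By (2) and Lemma 3, the tame inputs in $E_t$ that cause an abort have $\lambda$-measure at most

$$\sum_{k>k_0}r^{Nk/4}+m\exp(-r^{-N/8})\le2\cdot2^{-S}Q^{-2N}.$$

Here we used $S\le N^2\log Q$. Given $z$, the law of the site's input has density at most $V\theta^{-m}\le Q^N$ with respect to $\lambda$ on tame inputs. Summing over transcripts with Lemma 1, the site aborts on a tame input with probability at most $2Q^{-N}$. The probability of any abort is therefore at most $e^{-N/4}$.

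From now on $\pi$ denotes the extended transcript. Each new message takes at most $Q^{10Nk_0}$ values. The extended protocol thus has $R=(p+1)T$ turns, and each site posts $S'\le C(S+N\log Q)$ bits. By (8),

$$RT\big(S'/N^2+\log N\big)\le(C/C_0)\log Q.$$

For large $C_0$, Lemmas 5 and 6 now give

$$\mathbb P_{\ell e}(z\in A_\pi)\le e^{-N/2}\quad\text{whenever all }\gamma(A_\pi)\le Q^{-N/(200T)},\tag{9}$$

$$\mathbb P_{\ell e}\big(|\mathbf X^T\xi_\pi|\le1/Q\big)\le e^{-N/2}\quad\text{for all unit }\xi_\pi.\tag{10}$$

A transcript without aborts specifies spread labelled sets $(E_t,U_t,W_t)$. We discard transcripts with some $\lambda(E_t)=0$, as they have probability zero. Let $\mathbf U$ be the block diagonal matrix of the $U_t$, and let $\mathbf W$ be the stack of the $W_t$.

Call $\pi$ *good* if no site aborts and $|\mathbf W^Ta|\ge|a|/(2Q)$ for all $a$. If a unit vector $a$ violates this inequality, then $\xi=\mathbf Ua$ is a unit vector with $|\mathbf X^T\xi|\le1/(2Q)+N^2\zeta\le1/Q$. By (10),

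$$\mathbb P_{\ell e}(\pi\text{ is not good})\le2e^{-N/4}.\tag{11}$$

### 6.2 The likelihood of a good transcript

Fix a good $\pi$. We move the key so as to cancel the offset on all recorded rows. Choose $h=h_\pi$ with

$$\mathbf Wh=-\mathbf U^Te,\qquad|h|\le2Q|e|\le2Q^{-6}.$$

For an input $(X,y)\in E_t$, put $\Delta=Xh+e_t$. Then $U_t^T\Delta=(U_t^TX-W_t)h$, and so

$$|\Delta|\le Q^{-5},\qquad|U_t^T\Delta|\le Q^{-15}.\tag{12}$$

Write $\mathbb E_t$ for expectation under $\lambda(\cdot\mid E_t)$, and define

$$G_t(u,\ell)=\mathbb E_t\,\varphi_\theta(y-Xu-\ell\Delta),\qquad u\in\mathbb R^N.$$

Under $\mathbb P_{\ell e}$, given $z=u+\ell h$, site $t$'s input lies in $E_t$ with probability $V\lambda(E_t)G_t(u,\ell)$.

**Lemma 7.** *There are real functions $H_t(u,\ell)$, polynomial in $\ell$ of degree less than $N$, such that for $\ell=0,\dots,L$,*

$$\int G_t(u,\ell)\,d\gamma(u)\le1,\qquad\int|G_t(u,\ell)-H_t(u,\ell)|\,d\gamma(u)\le Q^{-N/8}.$$

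*Proof.* The first integral is an average of values of the densities of $\mathsf N(0,XX^T+\theta^2I)$. These are at most one because $X$ is tame.

For the second bound, Fourier inversion gives

$$G_t(u,\ell)=(2\pi)^{-m}\int e^{-\theta^2|\xi|^2/2}\ \mathbb E_t\,e^{i\langle\xi,\,y-Xu-\ell\Delta\rangle}\,d\xi.$$

The weight $(2\pi)^{-m}e^{-\theta^2|\xi|^2/2}$ has integral at most $\theta^{-m}=Q^{8m}$. Write $\xi=\xi_\parallel+\xi_\perp$, where $\xi_\parallel$ is the projection onto the columns of $U_t$. We divide the integral into three regions.

*Region 1: $|\xi|>Q^9$.* This region contributes at most $Q^{8m}\,\mathbb P(|g_t|>Q)\le Q^{8m-N}$ in absolute value.

*Region 2: $|\xi|\le Q^9$ and $|\xi_\perp|\le Q^2$.* By (12), $|\ell\langle\xi,\Delta\rangle|\le Q(Q^{-3}+Q^{-6})\le1/Q$. Replace $e^{-i\ell\langle\xi,\Delta\rangle}$ by its Taylor polynomial of degree $N-1$. This changes the contribution by at most $Q^{8m-N}$. Let $H_t$ be the real part of the resulting integral over this region.

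*Region 3: $|\xi|\le Q^9$ and $|\xi_\perp|>Q^2$.* Let $X,X'$ come from independent draws of $\lambda(\cdot\mid E_t)$. Expanding the square and integrating over $u$ gives

$$\int\big|\mathbb E_t\,e^{i\langle\xi,\,y-Xu-\ell\Delta\rangle}\big|^2d\gamma(u)\le\mathbb E\exp\big(-\tfrac12|(X-X')^T\xi|^2\big).$$

The label gives $|(X-X')^T\xi_\parallel|\le N\zeta Q^9\le1$. By (3), we have $|(X-X')^T\xi_\perp|>r|\xi_\perp|\ge Q$ except with probability $Q^{-N/2}$. The right side is therefore at most $Q^{-N/2}+e^{-(Q-1)^2/2}\le2Q^{-N/2}$. By Cauchy–Schwarz, this region contributes at most $2Q^{8m-N/4}$ in $L^1(\gamma)$.

Since $m\le N/100$, the three errors sum to at most $Q^{-N/8}$. ∎

### 6.3 Finalizing the proof of Proposition 2

We cannot yet multiply the approximations, because several $G_t$ may be large on the same small set. We use (9) to remove that set.

Let $M=Q^{N/(100T)}$. For good $\pi$, let $D_\pi$ be the set of $u$ with $|u|\le N$ such that, for all $t$ and all $\ell\in\{0,\dots,L\}$,

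$$G_t(u,\ell)\le M\qquad\text{and}\qquad|G_t(u,\ell)-H_t(u,\ell)|\le Q^{-N/16}.$$

This set does not depend on $\ell$. Let $D_\pi'$ be the rest of the ball $\{|u|\le N\}$. Lemma 7 and Markov's inequality give $\gamma(D'_\pi)\le2T(L+1)/M$.

On this ball, $|\varphi(u+\ell h_\pi)/\varphi(u)-1|\le1/Q$. Hence $\gamma(D'_\pi+\ell h_\pi)\le4T(L+1)/M\le M^{-1/2}$, and (9) applies to these translates. We combine this with (11) and the bound $\mathbb P(|z|>N-1)\le e^{-N}$. Except with $\mathbb P_{\ell e}$-probability $4e^{-N/4}$, the transcript is good and $z\in D_\pi+\ell h_\pi$.

Fix any set $\mathcal A$ of transcripts. Write $\lambda(\pi)=\prod_t\lambda(E_t)$, so that $\sum_\pi\lambda(\pi)\le1$. Up to an error of $4e^{-N/4}$, the probability $\mathbb P_{\ell e}(\mathcal A)$ equals

$$\sum_{\pi\in\mathcal A\ \mathrm{good}}V^T\lambda(\pi)\int_{D_\pi}\varphi(u+\ell h_\pi)\prod_tG_t(u,\ell)\,du,$$

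where $V^T$ is the $T$th power of the volume $V$. This sum is at most one and has nonnegative integrands. Replacing $\varphi(u+\ell h_\pi)$ by $\varphi(u)$ therefore changes it by at most $2/Q$.

Replacing every $G_t$ by $H_t$ then changes it by at most

$$V^T\cdot T(2M)^TQ^{-N/16}\le1/Q.$$

Indeed $M^T=Q^{N/100}$, and by (8) each of $V^T$ and $T2^T$ is at most $Q^{N/100}$.

The result is a polynomial $H(\ell)$ of degree at most $TN\le N^{3/2}$ that satisfies

$$|H(\ell)-\mathbb P_{\ell e}(\mathcal A)|\le4e^{-N/4}+3/Q,\qquad\ell=0,\dots,L.$$

Lemma 4 gives $|H(1)-H(0)|\le8N^{-4}$. Hence $|\mathbb P_e(\mathcal A)-\mathbb P_0(\mathcal A)|\le N^{-3}$. ∎

## 7 Proofs for the search problems

### 7.1 Proof of Lemma 5

Condition on the noise vectors $g_t$. A site can add $\theta g_t+e_t$ to its labels by itself, so we may assume $y_t=X_tz$. Let $\log K=C_1(S/N^2+\log N)$ for a large numerical constant $C_1$. Write $f_v$ for the conditional density of $z$ at node $v$.

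We insert a referee and bound the growth of $f_v(z)$ at the true key. The referee first announces whether $z\in[-N,N)^N$. This fails with probability at most $e^{-N}$. If it holds, the conditional density is at most $2\varphi\le1$.

The dyadic subcubes of $[-N,N)^N$ of *level* $J$ have side $2N2^{-J}$. Every later node will have a current dyadic cube that contains $E_0$.

**The referee's step.** Suppose site $t$ is about to speak at node $v$. Regard its leave-one-out density $w=w_v$ as a measure. Start with $A=E_0$, and repeat the following while $w(A)>e^{-S-N}\|w\|_1$:

1. Among the dyadic subcubes $D$ of the current cube, choose one that maximizes $2^{jN/2}w(A\cap D)$, where $j\ge0$ is its level relative to the current cube.
2. Declare $A\cap D$ a *piece* with cube $D$, and remove it from $A$.

Since $w$ has a bounded density, the maximum exists and the procedure terminates. Maximality has two consequences.

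First, a dyadic $D'\subset D$ that lies $i$ levels below $D$ satisfies

$$w(A\cap D')\le2^{-iN/2}\,w(A\cap D).\tag{13}$$

Second, a piece of relative level $j$ takes at least a fraction $2^{-jN/2}$ of $w(A)$. There are therefore at most $2(S+N)2^{jN/2}$ such pieces.

The referee announces the piece that contains $z$, and its cube becomes the current cube. By Lemma 1 and $F_t\le1$, the probability that $z$ lies in no piece is at most $2^Se^{-S-N}\le e^{-N}$.

The announcement divides $f_v(z)$ by the conditional probability of the piece. The pieces of conditional probability less than $K^{-N}2^{-j(N/2+1)}$ have total probability at most $4(S+N)K^{-N}\le e^{-N}$. Outside these two events,

$$\text{the referee's step multiplies }f_v(z)\text{ by at most }K^N2^{j(N/2+1)}.\tag{14}$$

**The site's step.** Let $J_0=15R\log_2K$. Consider a node $v$ just after the referee's step, whose cube $D$ has level $J\le J_0$, side $\eta$ and center $z_D$. Site $t$ posts a message, which leads to a node $v'$ with site set $E_t'$. Its leave-one-out density $w$ does not change. Put $\widehat w=w/\|w\|_1$.

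Given $v$, the event $f_v(z)<K^{-N}\widehat w(z)$ has probability at most $K^{-N}$. We claim that the event $f_{v'}(z)>K^N\widehat w(z)$ has probability at most $3e^{-N}$, summed over all such $v'$.

Let $\nu$ be $\widehat w$ restricted to $\{f_{v'}>K^N\widehat w\}$. Its mass is at most $K^{-N}$, so by (13) it satisfies the hypotheses of Lemma 2. Set aside the event $\|X_t\|>N$, which has probability at most $e^{-N}$. What remains of the probability in the claim is

$$\sum_{v'}\|w\|_1\ \mathbb E\Big[1\{\|X\|\le N\}\int1_{E_t'}(X,y)\,\nu_X(y)\,dy\Big].\tag{15}$$

We divide the integral according to the size of $\nu_X(y)$.

Where $\nu_X(y)>\eta^{-m}K^{-N/4}$, Lemma 2 bounds the expectation by $K^{-Nq/4}$. By Lemma 1, this part of (15) is at most $2^SK^{-Nq/4}\le e^{-N}$.

For the other part, note that if $\|X\|\le N$, then $\nu_X$ is supported on the cube of side $2N^2\eta$ centered at $Xz_D$. For each level $J$, consider a modified experiment $\mathbb P^{(J)}$. In it, $y_t$ is uniform on the cube of this form, with $D$ the level-$J$ cube containing $z$. All other inputs and all message rules are unchanged.

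For a node $v'$ of level $J$, the density $w$ is supported on that node's cube. Therefore

$$\mathbb P^{(J)}(v')=\|w\|_1\,(2N^2\eta)^{-m}\ \mathbb E\,\mathrm{vol}\{y:\|y-Xz_D\|_\infty\le N^2\eta,\ (X,y)\in E_t'\}.$$

The remaining contribution of $v'$ to (15) is thus at most $(2N^2)^mK^{-N/4}\,\mathbb P^{(J)}(v')$. For each $J$ these probabilities sum to at most one. The total is at most $(J_0+1)(2N^2)^mK^{-N/4}\le e^{-N}$, which proves the claim.

Outside the events just bounded,

$$\text{at levels }J\le J_0,\text{ the site's step multiplies }f_v(z)\text{ by at most }K^{2N}.\tag{16}$$

**Combining the steps.** After each referee's step, also exclude the event $f_v(z)<K^{-N}/\mathrm{vol}(D)$. It has probability at most $K^{-N}$. All the excluded events together have probability at most $10Re^{-N}$.

Suppose none of them occurs. We show by induction that the level never exceeds $J_0$. Let a referee's step reach level $J$, with all earlier levels at most $J_0$. Then (14) and (16) give

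$$K^{-N}(2N)^{-N}2^{NJ}\le f_v(z)\le K^{3NR}\,2^{J(N/2+1)}.$$

Thus $2^{NJ/3}\le K^{5NR}$, which says that $J\le J_0$.

At the final node we therefore have

$$f_v(z)\le2\varphi(z)\,K^{3NR}\,2^{J_0(N/2+1)}\le2K^{13NR}\varphi(z).$$

This node determines $\pi$. If every $\gamma(A_\pi)\le K^{-14NR}$, it follows that

$$\mathbb P_e(z\in A_\pi)\le10Re^{-N}+2K^{-NR}\le e^{-N/2}.\qquad∎$$

### 7.2 Proof of Lemma 6

Condition on $z$ and on all $X_tz$ and $g_t$. The labels become constants. The restrictions of the $X_t$ to $z^\perp$ are independent standard Gaussian matrices, and restriction can only decrease $|\mathbf X^T\xi|$. We rename $N-1$ as $N$. It then suffices to treat sites that hold independent Gaussian matrices, and to bound the exceptional probability by $CRe^{-N}$.

Let $\lambda$ be the Gaussian law. For a large numerical constant $C_1$, set

$$\log(1/r)=C_1(TS/N^2+\log N),\qquad\sigma_i=\Big(\frac r{16N}\Big)^i,\qquad\zeta=\sigma_R/N.$$

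Each site starts with the whole space and the empty label, which is spread. After each of its turns, the site partitions its new set by Lemma 3 and announces the part containing its input.

Given a node, the inputs are independent with laws $\lambda(\cdot\mid E_t)$. By Lemma 3(b), all announced parts are spread except with probability $Re^{-N}$. We also exclude the event that some $\|X_t\|>N$.

**Few rows are recorded.** There are at most $2^{k+R}$ ways to distribute $k$ new rows among the turns. By Lemma 3(a), at most $2^{TS+k+R}(r^{N/4}\zeta^{-N})^k$ final nodes have $k$ rows in total. By (2), each has probability at most $\zeta^{Nk}$. Hence

$$\mathbb P(\text{more than }N/20\text{ rows are recorded})\le2^{TS+R}\sum_{k>N/20}(2r^{N/4})^k\le e^{-N}.$$

Exclude this event too.

**The recorded rows stay independent.** At a node, let $\mathcal U\subset\mathbb R^{Tm}$ be the direct sum of the column spaces of the $U_t$. Let $\mathcal W\subset\mathbb R^N$ be the span of the rows of the $W_t$. Just before site $t$ speaks, we claim that, outside an event of probability $e^{-N}$,

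$$\operatorname{dist}(X_t^T\xi',\mathcal W)\ge\tfrac r2|\xi'|\qquad\text{whenever }U_t^T\xi'=0.\tag{17}$$

Take an $r/(4N)$-net of the unit vectors orthogonal to $U_t$, and an $r/4$-net of the ball of radius $N$ in $\mathcal W$. They give at most $(12N/r)^{N/10}$ pairs $(\xi',\omega)$. If (17) fails, then $|X_t^T\xi'-\omega|\le r$ for one such pair. By (3), this has probability at most $(12N/r)^{N/10}r^{N/2}\le e^{-N}$.

Suppose (17) holds at every turn. We show by induction that after $i$ turns,

$$|\mathbf X^Tu|\ge\sigma_i|u|\qquad\text{for all }u\in\mathcal U.\tag{18}$$

This is trivial for $i=0$. Let site $t$ take turn $i+1$. A unit vector in the new $\mathcal U$ has the form $\xi=u+\xi'$, where $u$ lies in the old $\mathcal U$, and $\xi'$ is supported on block $t$ and orthogonal to the old $U_t$.

If $|\xi'|\le\sigma_i/(4N)$, then $|\mathbf X^T\xi|\ge\sigma_i|u|-N|\xi'|\ge\sigma_i/2$. Otherwise we use the fact that $\mathbf X^Tu$ is within $N\zeta$ of the old $\mathcal W$. By (17),

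$$|\mathbf X^T\xi|\ge\frac{r\sigma_i}{8N}-N\zeta\ge\sigma_{i+1}.$$

This proves (18).

**The output vector.** The final node determines a decomposition $\xi_\pi=u+\sum_t\xi_t'$, where $u\in\mathcal U$ and $\xi_t'$ is supported on block $t$ and orthogonal to $U_t$. If every $|\xi_t'|\le\sigma_R/(4NT)$, then (18) gives $|\mathbf X^T\xi_\pi|\ge\sigma_R/2$.

Otherwise, choose $t$ with $|\xi_t'|>\sigma_R/(4NT)$, and condition on the node and on the inputs of the other sites. Let $u_t$ be block $t$ of $u$. Then $\mathbf X^T\xi_\pi$ is a fixed vector plus $X_t^Tu_t+X_t^T\xi_t'$, and the label determines $X_t^Tu_t$ to within $N\zeta$.

Every bound above remains valid if $\zeta$ is decreased, so we may assume from the start that $N\zeta\le r\sigma_R/(8NT)$. The event $|\mathbf X^T\xi_\pi|\le r\sigma_R/(8NT)$ then confines $X_t^T\xi_t'/|\xi_t'|$ to a fixed ball of radius $r$. By (3), it has probability at most $r^{N/2}$.

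In both cases $|\mathbf X^T\xi_\pi|>r\sigma_R/(8NT)$ outside events of total probability $CRe^{-N}$. This threshold is at least $\exp(-CR(TS/N^2+\log N))$. ∎

## 8 Discussion

Private and non-private mean estimation have nearly the same sample complexity [1–3]. At that sample size, their memory and communication costs differ by a factor of about $d$, and polylogarithmically many passes or rounds do not close the gap. Because the theorem allows error $\kappa^{1/200}$, it also covers tasks that are trivial without privacy, such as releasing a point in the convex hull of a Gaussian sample.

Our bounds are tight, up to logarithms, when $p$ and $n/d$ are polylogarithmic. We do not know the right tradeoff outside that range. We expect that $pn\cdot s\gtrsim d^3\log\kappa$ for large $\kappa$, which would force nearly $d$ passes at linear memory and sample size. We prove only $\sqrt d$.

The condition number in our instances must also grow with the number of rounds, because iterative solvers gain precision on them in every round. Whether $\Omega(d^2)$ bits are needed with unlimited interaction and polynomial $\kappa$ remains open, and would require different instances.

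## A Proofs of the tools

### A.1 Proof of Lemma 2

By scaling, take $\eta=1$. Let $\mathcal L$ be an affine subspace of dimension at most $q$. The points of the cube within $2^{-i}$ of $\mathcal L$ are covered by $(3\sqrt N\,2^i)^q$ balls of radius $2^{1-i}$. Each such ball meets at most $6^N$ dyadic cubes of side $2^{-i}$. Hence

$$\nu\{\operatorname{dist}(z,\mathcal L)\le2^{-i}\}\le\min\{K^{-N},\,N^N2^{-0.45Ni}\}\le K^{-2N/3}N^{N/3}2^{-0.15Ni}.$$

Sum over dyadic distances. Since $m\le N/20$ and $K\ge N^3$, we get

$$\int\operatorname{dist}(z,\mathcal L)^{-m}\,d\nu(z)\le K^{-N/2}.\tag{19}$$

Let $\chi$ be the uniform density on a small centered ball in $\mathbb R^m$. Expanding the power gives

$$\int(\nu_X*\chi)^{q+1}dy=\int\Phi\big(X(z_1-z_0),\dots,X(z_q-z_0)\big)\,d\nu(z_0)\cdots d\nu(z_q),$$

where $\Phi(u_1,\dots,u_q)=\int\chi(y)\prod_j\chi(y-u_j)\,dy$ is a probability density on $\mathbb R^{mq}$.

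The expectation of the integrand over $X$ is at most the maximum density of its Gaussian argument. By the product formula for a Gram determinant, that maximum is at most

$$\prod_{j=1}^q\operatorname{dist}\big(z_j,\operatorname{aff}(z_0,\dots,z_{j-1})\big)^{-m}.$$

Integrate out $z_q,\dots,z_1$ in turn using (19), and then $z_0$. The result is at most $K^{-Nq/2}$. Finally, shrink the ball and apply Lebesgue differentiation and Fatou's lemma. ∎

### A.2 Proof of Lemma 3

Start with $A=E$. While $(A,U,W)$ is not spread, choose $(\xi,\omega)$ that violates (3) and remove $A\cap\{|X^T\xi-\omega|\le r\}$ from $A$. Stop after at most $\lceil r^{-5N/8}\rceil$ removals. Each removal takes more than a fraction $r^{N/2}$ of what remains. The remainder is therefore either spread or of measure at most $\exp(-r^{-N/8})\lambda(E)$. It is the only part with no additional rows.

Divide each removed set according to the grid cube of side $\zeta$ that contains $X^T\xi$. Label the resulting sets by appending $\xi$ to $U$ and the center of the cube to $W$. Their number is at most

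$$\lceil r^{-5N/8}\rceil(4r/\zeta)^N\le r^{N/4}\zeta^{-N}.$$

Apply the same procedure to each of them. A set with $m$ rows is vacuously spread, so the recursion ends. Each set at depth $j$ leaves one remainder, which proves (a). At each of at most $m$ depths, the remainders that are not spread have total measure at most $\exp(-r^{-N/8})\lambda(E)$. This proves (b). ∎

### A.3 Proof of Lemma 4

Let $a=\max_{[0,L]}|H'|$. Then $|H|\le2+a/2$ on $[0,L]$. Markov's inequality for polynomials gives

$$a\le\frac{2D^2}L\Big(2+\frac a2\Big)\le\frac{4D^2}L+\frac a2,$$

so $a\le8D^2/L$. ∎
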